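# A Cube-Root Limit for Smoothness Focusing with Symmetric Unimodal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals and images with discontinuities can be reconstructed by minimizing the weak string or weak membrane energy. Smoothness focusing convolves the smoothness function with a kernel and tracks a local minimum while the kernel narrows. This work determines, up to a constant factor, how well that can be done with symmetric unimodal kernels. The measure is the worst-case ratio of the energy found to the minimum energy, as a function of the smoothness weight λ ≥ 1. It is proven that every sequence of such kernels, tracked by gradient flow, loses a factor λ^{1/3}/4 on a long signal of constant gradient. An average of Gaussians over a range of scales attains O(λ^{1/3}) for all data on all graphs of bounded degree, with one additional logarithm if the smoothing is removed arbitrarily slowly. The Gaussian itself is not optimal. When it is focused down to the discontinuity threshold with a fixed reduction factor, its ratio is Ω(λ^{2/5}) and O(λ^{1/2}). Mean Field Annealing, tracked by gradient flow from infinite temperature, has ratio Ω(λ^{1/2}).

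## 1 Introduction

Regularization that preserves discontinuities leads to energies with many local minima. The Graduated Non-Convexity (GNC) algorithm of Blake and Zisserman [1] starts from a convex energy and deforms it into the intended one while following a local minimum. Their deformation was designed by hand. Nielsen [2] proposed an automatic one, in which the smoothness function is convolved with a Gaussian of decreasing width, and developed it in [3, 4]. On signals of constant gradient he observed that this Gauss GNC introduces discontinuities too late. He also argued that the Mean Field Annealing (MFA) of Geiger and Girosi [5] suppresses discontinuities. It is natural to ask how much energy is lost in this way, and whether another kernel or a slower schedule would recover it.

Later theory does not answer this. Mobahi and Fisher relate Gaussian smoothing to the convex envelope [6], and bound the final energy by a problem-dependent complexity [7]. Hazan, Levy and Shalev-Shwartz [8] prove convergence when the minimizers at successive scales are close and lie in strongly convex regions. Examples in which the global minimum is not tracked are given in [1] and recently by Jo [9], but they concern a fixed deformation. Worst-case ratios are known for combinatorial methods with finitely many labels, such as those of Boykov, Veksler and Zabih [10] and of Chekuri et al. [11]. We know of no earlier bound on the growth of the worst-case ratio of smoothness focusing.

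This work gives a lower bound for all symmetric unimodal kernels, and a choice of kernels that meets it. The limit belongs to the method, since the weak string can be minimized exactly by dynamic programming [12].

## 2 Reconstruction and tracking

Let the data $c$ be given on the vertices of a finite graph of maximum degree $\Delta\ge1$. Let $Du$ be the vector of differences of a signal $u$ along the edges. A smoothness function $g$ defines the energy

$$E_g(u)=\|u-c\|^2+\sum_e g\big((Du)_e\big). \tag{1}$$

The energy to be minimized is $E=E_f$, where $f(t)=\lambda\min(t^2,T^2)$ and $\lambda\ge1$. On a path this is the weak string, and on a grid the weak membrane. Rescaling the signal values leaves energy ratios unchanged, so we take $T=1$. We write $E^*=\min E$, and call $E(u)/E^*$ the *ratio* of $u$.

With $\varphi=g'/2$ applied edge by edge, the gradient flow of Equation 1 is

$$\dot u=c-u-D^{\mathsf T}\varphi(Du). \tag{2}$$

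A *focusing* is a sequence of kernels $K_0,\dots,K_M$ for which $E_{f*K_0}$ is strictly convex. The minimizer of that energy is $u^0$. For $k\ge1$, the iterate $u^k$ is the limit of Equation 2 with $g=f*K_k$, started at $u^{k-1}$. If the flow meets a point where $g$ is not smooth, any continuation that does not raise the energy is allowed. This never happens in our lower bounds.

Let $G_\sigma$ be the Gaussian of standard deviation $\sigma$, and put $f_\sigma=f*G_\sigma$. Let $B_\alpha$ be the uniform distribution on $[-\alpha,\alpha]$. Both $G_0$ and $B_0$ denote the unit mass at zero. A kernel is *symmetric unimodal* if it is a probability mixture of the boxes $B_\alpha$. This includes every even probability density that is non-increasing away from zero.

Smoothing the whole energy is a special case. Suppose $E(u+\xi)$ is averaged over a rotation invariant $\xi$ of finite variance, in $n\ge3$ variables. The result is $E_{f*K}$ plus a constant, where $K$ is the law of $\xi_1-\xi_2$. This law is symmetric unimodal, because a coordinate of the unit sphere has density proportional to $(1-x^2)^{(n-3)/2}$. Hence the Gaussian smoothing of [7] and the ball smoothing of [8] are covered.

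## 3 Focusing of the weak string

Appendix A, Lemma 1, shows that no symmetric unimodal kernel destroys the convexity of $f$ on $(-\frac12,\frac12)$. A ramp with its gradient in this interval is therefore never broken, and its energy per sample is of order $\lambda$. Breaking it after every $\ell$ samples would cost only $O(\ell^2+\lambda/\ell)$ per sample, which is $O(\lambda^{2/3})$ for the best $\ell$.

**Theorem 1**

*(a) Let $c_i=2i/5$ for $0\le i\le N$, with $N$ sufficiently large in terms of $\lambda$ alone. In every focusing by symmetric unimodal kernels, every iterate has ratio at least $\lambda^{1/3}/4$.*

*(b) Let $A\ge1$. Consider kernels of total mass one, possibly signed or asymmetric, which on $x>0$ are $C^1$ and satisfy $x^2|K'(x)|\le A$. There is a signal of two samples on which every iterate of every focusing by such kernels has ratio at least $\lambda^{1/3}/(8A^{2/3})$.*

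In part (a) the kernels may change shape, may widen as well as narrow, and may be chosen after seeing the data. The condition in part (b) is invariant under dilation, so that part covers the dilations of any fixed Schwartz kernel. The two parts reach the same exponent through opposite errors: missed discontinuities in (a), and a spurious one in (b).

Next consider the Gauss GNC, where $K_k=G_{\sigma_k}$ and $\sigma_0>\dots>\sigma_M\ge0$. Put $s_k=\max(\sigma_k,1)$. We call the run *complete with factor* $\delta>1$ if $\sigma_M\le1$ and $s_{k-1}\le\delta s_k$ for all $k$. This includes the algorithm of [2] when it is continued to the scale $T$ or below.

**Theorem 2**

*(a) For every $\lambda\ge1$ and $\delta>1$ there is a signal on a path on which every complete Gauss GNC with factor $\delta$ ends with ratio at least $c_0\delta^{-2}\lambda^{2/5}$. Here $c_0>0$ is an absolute constant.*

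*(b) For all graphs and data, such a run ends with $E(u^M)\le C\lambda^{1/2}E^*$, where $C$ depends only on $\Delta$ and $\delta$.*

The signal in (a) is a staircase with sloping risers. With $q\approx\lambda^{1/5}$, each riser has $q$ samples and a gradient proportional to $q$, and the period is $q^2$. At a scale $\sigma\ge1$, the smoothness function turns concave at gradients of order $\sigma$, so the riser is too gentle to break while $\sigma>q$. At finer scales the string has stiffness $\mu\approx\lambda/\sigma^3$ and spreads the riser over $\sqrt\mu$ samples. Its gradient $q^2/\sqrt\mu$ then falls faster than $\sigma$, and it never breaks.

## 4 GNC by scale averaging

The bound of Theorem 1 can be met by retaining the coarse scales while finer ones are added. Put

$$b=2(\Delta\lambda)^{1/3},\qquad H_a=\frac1{b-a}\int_a^bG_\sigma\,d\sigma\qquad(1\le a\le b/2). \tag{3}$$

For the string, $b$ is of the order of the starting scale in [2]. Choose $1<\delta\le2$ and any $0<\omega_1<\dots<\omega_n=1$. The algorithm is:

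> $a=b/2$
> Minimize the energy with smoothness function $f*H_a$
> **while** $a>1$
> &emsp; $a=\max(a/\delta,1)$
> &emsp; Descend with smoothness function $f*H_a$
> **endwhile**
> **for** $\omega=\omega_1,\dots,\omega_n$
> &emsp; Descend with smoothness function $(1-\omega)\,f*H_1+\omega f$
> **endfor**

All kernels used are mixtures of centred Gaussians, and hence symmetric unimodal. The descents need not be gradient flows. We require only that no descent raises its energy, and that those in the first loop end in critical points. The gradient flow qualifies, as the energies of the first loop are analytic and coercive.

**Theorem 3** *For all graphs and data, the first energy of this algorithm is strictly convex, and the following hold.*

*(a) The signal at the end of the first loop satisfies $E(u)\le68(\Delta\lambda)^{1/3}E^*$. In fact every critical point of $E_{f*H_1}$ does. If $n=1$, so does the final signal.*

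*(b) For every choice of the $\omega_j$, the final signal satisfies*

$$E(u)\le66(\Delta\lambda)^{1/3}\big(1+91\log(\Delta\lambda)\big)E^*.$$

By Theorems 1(a) and 3(a), the best worst-case ratio of a focusing by symmetric unimodal kernels is $\Theta(\lambda^{1/3})$ on the string. The same holds on grids of any fixed dimension. Indeed, if a one-dimensional signal is repeated along the other axes, Equation 2 reduces to the one-dimensional flow in each row, so the ramp and staircase examples carry over. Theorems 2(a) and 3(b) show that scale averaging has a smaller exponent than the Gaussian even when both are run slowly to the end.

For $1\ll|t|\ll b$ the function $f*H_1$ grows logarithmically, like the Lorentzian that Nielsen [13] derived from isotropy. Guarantees for all critical points of a non-convex energy are known from the work of Loh and Wainwright [14], under a restricted strong convexity assumption. No such assumption is made here. The proof uses truncated test functions, a device from elliptic equations due to Stampacchia [15].

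## 5 Mean Field Annealing and focusing

In the normalization of Section 2, the MFA smoothness function [5] at temperature $\theta$ is

$$\lambda-\theta\log\big(1+e^{\lambda(1-t^2)/\theta}\big). \tag{4}$$

At $\theta=0$ it is $f$. At $\theta=\infty$ it is $\lambda t^2/2$ after subtraction of a constant.

Nielsen [2] argued that a sufficiently hot start leaves no discontinuities. This cannot hold for all data. For two samples differing by more than $1+2\lambda$, the final energy has no critical point without a discontinuity. The effect is real, however, for steps of height up to a constant times $\sqrt\lambda$.

**Theorem 4** *For every $\lambda\ge1$ there is a signal on a path with the following property. If MFA is tracked by gradient flow, starting from a constant signal or from infinite temperature, then for every sequence of temperatures every iterate has ratio at least $\sqrt\lambda/4000$.*

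Together with Theorem 2(b), this shows that the worst-case ratio of the Gauss GNC is, up to a constant, no larger than that of MFA.

## 6 Conclusion

The late detection of discontinuities on a constant gradient is shared by all symmetric unimodal kernels, and it costs a factor of order $\lambda^{1/3}$. Scale averaging loses no more than this on any graph of bounded degree, whereas a complete Gauss GNC does. The Blake-Zisserman family is outside the scope of Theorem 1, since its first smoothness function turns concave already at gradients of order $\lambda^{-1/2}$.

Some questions remain. The exponent of the complete Gauss GNC is only located in $[\frac25,\frac12]$, and Theorem 2(a) does not cover early stopping. We do not know whether the logarithm in Theorem 3(b) is needed. The constants have not been optimized, so the comparisons are asymptotic in $\lambda$ and do not conflict with the experiments at $\lambda=1$ in [2].

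## Appendix A

This appendix proves the lower bounds. The first two lemmas describe the smoothed functions, and the next two confine the flow to a region where these functions are convex. Throughout, $h(t)=\max(1-t^2,0)$, so that $f=\lambda(1-h)$ and $\int h=4/3$.

**Lemma 1** *Let $K=\int B_\alpha\,d\nu(\alpha)$ and $\varphi=(f*K)'/2$. On $(-\frac12,\frac12)$ the function $\varphi$ is odd and Lipschitz, and $\lambda\,\nu([0,\frac12])\le\varphi'\le\lambda$ almost everywhere.*

**Proof** For $B_0$ we have $\varphi'=\lambda$. For a single box with $\alpha>0$,

$$\varphi'(t)=\frac{f'(\alpha+t)+f'(\alpha-t)}{4\alpha}.$$

If $\alpha\le\frac12$, both arguments lie in $(-1,1)$, and the value is $\lambda$. If $\alpha>\frac12$, both arguments are positive. Since $0\le f'(x)\le2\lambda x$ for $x>0$, the value then lies in $[0,\lambda]$. Averaging over $\alpha$ gives the claim. **End of proof**

**Lemma 2** *Let $\kappa=4/(3\sqrt{2\pi e})=0.3226\ldots$ For $\sigma\ge1$ and $t\ge0$,*

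$$\kappa\lambda\,t\,\sigma^{-3}e^{-t^2/2\sigma^2}\le f_\sigma'(t)\le\kappa\lambda\sigma^{-2}, \tag{5}$$

$$|f_\sigma''(t)|\le0.54\,\lambda\sigma^{-3},\qquad 0\le f_\sigma(t)-f_\sigma(0)\le f(t/\sigma)/\sigma. \tag{6}$$

*For all $\sigma\ge0$, with $s=\max(\sigma,1)$ and $\mu=\lambda/s^3$,*

$$\mu/40\le f_\sigma''(t)/2\le\mu\qquad(|t|<s/2). \tag{7}$$

**Proof** For $\sigma>0$, the identity $f_\sigma'=f'*G_\sigma$ gives

$$f_\sigma'(t)=4\lambda G_\sigma(t)I(t),\qquad I(t)=\int_0^1xe^{-x^2/2\sigma^2}\sinh(tx/\sigma^2)\,dx.$$

In particular $f_\sigma$ increases with $|t|$. For $\sigma\ge1$ we have $I(t)\ge e^{-1/2}t/(3\sigma^2)$, which is the lower bound in (5).

The $j$-th derivative of $\lambda-f_\sigma=\lambda h*G_\sigma$ is at most $\frac43\lambda\sup|G_\sigma^{(j)}|$ in absolute value. For $j=1,2$ this gives the upper bound in (5) and the first part of (6). For $j=0,2$ it gives $f_\sigma(t)-f_\sigma(0)\le0.54\lambda\min(\sigma^{-1},t^2\sigma^{-3}/2)$, which completes (6).

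For $\sigma\ge1$, the upper bound in (7) follows from (6). The inequality $y\cosh y\ge\sinh y$ gives $tI'\ge I$. So for $0<t<\sigma/2$,

$$f_\sigma''(t)\ge(1-t^2/\sigma^2)\,f_\sigma'(t)/t\ge\tfrac34\kappa e^{-1/8}\mu>\mu/5 .$$

For $\sigma<1$ we apply Lemma 1. The Gaussian is the mixture of the boxes $B_{\sigma\alpha}$ with density $\sqrt{2/\pi}\,\alpha^2e^{-\alpha^2/2}$ in $\alpha$. Thus $\nu([0,\frac12])\ge\sqrt{2/\pi}\,e^{-1/8}/24>1/40$. **End of proof**

On a string with samples $0,\dots,N$, put $t_j=u_j-u_{j-1}$ and $d_j=c_j-c_{j-1}$. Equation 2 gives

$$\dot t_j=R_j(t):=d_j-t_j+\varphi(t_{j-1})-2\varphi(t_j)+\varphi(t_{j+1}), \tag{8}$$

where terms with index $0$ or $N+1$ are omitted. The next lemma is the usual comparison principle for a discrete diffusion.

**Lemma 3** *Let $\varphi$ be odd, Lipschitz and non-decreasing on $(-\rho,\rho)$, and let $d\ge0$. Suppose $\tau\in[0,\rho)^N$ satisfies $R(\tau)\le0$. Then a flow starting in the box $0\le t\le\tau$ stays there. It converges to a critical point, which is the only critical point with all $|t_j|<\rho$.*

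**Proof** On the face $t_j=0$ of the box we have $R_j(t)\ge0$. On the face $t_j=\tau_j$ we have $R_j(t)\le R_j(\tau)\le0$. As $R$ is Lipschitz, the box is invariant.

The energy is strongly convex on the convex set of signals with all $|t_j|<\rho$. So the trajectory is bounded, its limit points are critical, and this set contains at most one critical point. **End of proof**

**Lemma 4** *Let $\varphi$ be odd and $C^1$, with $0<\beta\mu\le\varphi'\le\mu$ on $(-\rho,\rho)$. Let $d$ be part of a non-negative sequence of period $P$, with sum $J$ over a period and maximum $d_{\max}$. Suppose that $X\ge0$,*

$$Y\ge\min\Big(d_{\max},\ \frac J{2\sqrt\mu}+\frac JP\Big),\qquad \frac{X+Y}\beta<\rho .$$

*Then a flow starting with $0\le t\le X$ converges to a critical point with $0\le t\le Y/\beta$.*

**Proof** Let $\zeta\in(0,1)$ solve $\mu(1-\zeta)^2=\zeta$, and put $\Gamma(j)=(1+4\mu)^{-1/2}\zeta^{|j|}$. This sequence has sum one. With $d$ extended periodically, $y=\Gamma*d\ge0$ solves

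$$y_j-\mu(y_{j-1}-2y_j+y_{j+1})=d_j\qquad(j\in\mathbb Z).$$

Clearly $y\le d_{\max}$. Now sample $\Gamma$ along a residue class modulo $P$. Between consecutive sample points, $\Gamma$ is at least the smaller of the two sampled values. By unimodality, these smaller values comprise all the sampled values except a largest one. Hence the sampled values sum to at most $\Gamma(0)+1/P$, and $y\le J(\Gamma(0)+1/P)$. Altogether $y\le Y$.

For $x\in\{0,X\}$, define $\tau^x$ by $\varphi(\tau_j^x)=\mu(y_j+x)$. Then $y_j+x\le\tau_j^x\le(y_j+x)/\beta<\rho$, and

$$R_j(\tau^x)\le d_j-y_j+\mu(y_{j-1}-2y_j+y_{j+1})=0 .$$

This also holds at the two ends, where a non-negative term is omitted from $R_j$. So Lemma 3 applies to both boxes. The larger box contains the starting point, and the smaller contains the unique critical point. **End of proof**

We also need the energy of a signal without discontinuities. Suppose all $|t_j|\le1$. The Cauchy-Schwarz inequality, applied to $c_N-c_0=(c_N-u_N)+\sum t_j+(u_0-c_0)$, gives

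$$E(u)\ge\frac{\lambda(c_N-c_0)^2}{N+2\lambda}. \tag{9}$$

Below, $o(1)$ refers to $N\to\infty$. It does not depend on the kernels or temperatures.

**Proof of Theorem 1** (a) The constant vector $\tau_j=2/5$ has $R(\tau)\le0$. By Lemmas 1 and 3, the box $0\le t\le2/5$ is invariant at every level and contains a critical point. At the first level this point is $u^0$, by strict convexity. So all iterates lie in the box, and (9) gives $E(u^k)/N\ge4\lambda/25-o(1)$.

For comparison, replace $c$ by its means over blocks of $\ell=\lceil3\lambda^{1/3}\rceil\le4\lambda^{1/3}$ samples. This gives

$$\frac{E^*}N\le\frac4{25}\cdot\frac{\ell^2}{12}+\frac\lambda\ell+o(1)\le\frac{41}{75}\lambda^{2/3}+o(1).$$

The ratio is at least $\frac{12}{41}\lambda^{1/3}-o(1)$, which exceeds $\lambda^{1/3}/4$ for large $N$.

(b) Take $c=(0,d)$ with $d=4(A\lambda)^{1/3}$. For $t\ge d/2\ge2$,

$$|(f*K)'(t)|\le\frac{4A\lambda}{3(t-1)^2}\le\frac{64A\lambda}{3d^2}=\frac d3 .$$

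Equation 8 reads $\dot t=d-t-(f*K)'(t)$. So at every level the interval $[d/2,3d/2]$ is invariant and contains a critical point. As in (a), all iterates lie there, and therefore $E(u^k)\ge\lambda$. The constant signal $d/2$ has energy $d^2/2=8(A\lambda)^{2/3}$. **End of proof**

**Proof of Theorem 2(a)** Put $q=\lfloor\lambda^{1/5}\rfloor$, $P=q^2$ and $\varepsilon=10^{-4}/\delta$. In each period let $q$ consecutive $d_j$ equal $\varepsilon q$, and let the others vanish. Then $J=\varepsilon q^2$.

At level $k$ write $s=s_k$. By (7), we may use Lemma 4 with $\mu=\lambda/s^3$, $\beta=1/40$ and $\rho=s/2$. The value $Y=2\varepsilon s$ is admissible. For $s\ge q$ this follows from $d_{\max}=\varepsilon q$. For $s<q$ it follows from

$$\frac J{2\sqrt\mu}+\frac JP=\frac{\varepsilon s}2\cdot\frac{q^2\sqrt s}{\sqrt\lambda}+\varepsilon\le\frac{\varepsilon s}2+\varepsilon .$$

With $X=80\varepsilon\delta s$ we have $(X+Y)/\beta\le3280\,\varepsilon\delta s<\rho$.

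It follows by induction that $0\le Du^k\le80\varepsilon s_k$. For $k=0$, the flow from a constant signal reaches a critical point with this bound, and that point is $u^0$. For $k\ge1$, the previous iterate satisfies $Du^{k-1}\le80\varepsilon s_{k-1}\le X$.

At the last level $Du^M\le80\varepsilon<1$. The mean gradient of $c$ tends to $\varepsilon$, so (9) gives $E(u^M)/N\ge\lambda\varepsilon^2-o(1)$. For comparison, replace each riser by a single jump. This costs at most $\lambda+q(\varepsilon q^2)^2\le2\lambda$ per period. For large $N$ the ratio is therefore at least $\varepsilon^2q^2/3\ge\varepsilon^2\lambda^{2/5}/12$. **End of proof**

**Proof of Theorem 4** Let $|t|<\frac12$, $x=\lambda(1-t^2)/\theta$ and $\Lambda=1/(1+e^{-x})$. Equation 4 gives $\varphi=\lambda t\Lambda$ and

$$\varphi'=\lambda\Lambda\Big(1-2x(1-\Lambda)\frac{t^2}{1-t^2}\Big).$$

Here $\frac12\le\Lambda\le1$, $x(1-\Lambda)\le1/e$ and $t^2/(1-t^2)\le\frac13$. So $\lambda/3\le\varphi'\le\lambda$, and this also holds for $\theta=0$ and $\theta=\infty$.

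Put $P=\lfloor\sqrt\lambda\rfloor$ and $\varepsilon=1/40$, and let $c$ have one step of height $\varepsilon P$ in each period. Lemma 4 applies with $\mu=\lambda$, $\beta=\frac13$, $\rho=\frac12$, $Y=3\varepsilon/2$ and $X=Y/\beta$. From a constant start, all iterates therefore satisfy $0\le t\le9\varepsilon/2<1$. At infinite temperature the energy is quadratic, and the starting signal is irrelevant.

Now (9) gives $E(u^k)/N\ge\lambda\varepsilon^2-o(1)$, whereas $E(c)/N\le\lambda/P+o(1)$. The ratio is at least $P/1600-o(1)$, and $P\ge\sqrt\lambda/2$. **End of proof**

## Appendix B

This appendix proves the upper bounds. Both rest on one inequality for critical points.

Let $v$ minimize $E$. Put $r=c-v$ and $p=Dv$, and let $m$ be the number of edges with $|p_e|>1$. Then

$$E^*=\|r\|^2+\lambda\sum_{|p_e|\le1}p_e^2+\lambda m .$$

Given a signal $u$ and a number $S>0$, put $t=Du$ and $w=u-v$. Let $z$ be $w$ clipped to $[-S,S]$, and put $W=\sum_iw_iz_i$. Call an edge *good* if $|p_e|\le1$ and $|w|\le S$ at both of its ends. At most $W/S^2$ vertices have $|w_i|>S$, so

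$$\#\{\text{edges that are not good}\}\le m+\Delta W/S^2. \tag{10}$$

**Lemma 5** *Let $\varphi$ be odd, with $0\le\varphi(t)\le\min(\lambda t,F)$ for $t\ge0$. Suppose $c-u=D^{\mathsf T}\varphi(Du)$, and put $Q=\sum_{e\ \mathrm{good}}t_e\varphi(t_e)$. Then*

$$Q+W\le\max(1,4FS/\lambda)\,E^*,\qquad \|u-c\|^2\le2\|r\|^2+\max(2,2\Delta F/S)\,W .$$

**Proof** Take the inner product of the equation with $z$. Since $z_i^2\le w_iz_i$,

$$\sum_e\varphi(t_e)(Dz)_e=\sum_i(r_i-w_i)z_i\le\tfrac12\|r\|^2-\tfrac12W .$$

An edge with $|p_e|>1$ contributes at least $-2FS$ to the left side. On any other edge, $(Dz)_e=\chi_e(t_e-p_e)$ with $0\le\chi_e\le1$, and we may take $\chi_e=1$ if the edge is good. Moreover,

$$|\varphi(t_e)p_e|\le\frac{\varphi(t_e)^2}{2\lambda}+\frac{\lambda p_e^2}2\le\frac{t_e\varphi(t_e)}2+\frac{\lambda p_e^2}2 .$$

Such an edge therefore contributes at least $\frac12\chi_et_e\varphi(t_e)-\frac12\lambda p_e^2$. Summing over the edges gives the first claim.

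For the second claim put $x_i=|c_i-u_i|$. Then $x_i\le|r_i|+|w_i|$, and the equation gives $x_i\le\Delta F$. If $|w_i|\le S$, then $x_i^2\le2r_i^2+2w_iz_i$. Otherwise

$$x_i^2\le x_i|r_i|+x_i|w_i|\le\tfrac12x_i^2+\tfrac12r_i^2+\Delta F|w_i|,$$

so $x_i^2\le r_i^2+(2\Delta F/S)w_iz_i$. **End of proof**

**Proof of Theorem 3** By (6), we have $f_\sigma''\ge-0.54/\Delta$ for $\sigma\ge(\Delta\lambda)^{1/3}$. The same bound holds for averages over such scales. Since $\|D\|^2\le2\Delta$, the Hessian of the energy is then positive definite. This proves the convexity of the first level.

(a) Let $1\le a\le b/2$ and $\varphi=(f*H_a)'/2$. By (5) and (6), for $t\ge0$ we have $0\le\varphi(t)\le\lambda t$ and

$$\varphi(t)\le\frac{\kappa\lambda}{2ab}\le F:=\frac\lambda{6b}.$$

For $|t|\le b$, integration of the lower bound in (5) gives

$$\begin{aligned}t\varphi(t)&\ge\frac{\kappa\lambda}{2b}\big(e^{-t^2/2b^2}-e^{-t^2/2a^2}\big)\ge\frac{\kappa\lambda}{2b}\,e^{-1/2}\big(1-e^{-3t^2/8a^2}\big)\\&\ge\frac{\kappa e^{-1/2}(1-e^{-3/8})}{2b}\,f(t/a)\ge\frac{f(t/a)}{33b}.\end{aligned}\tag{11}$$

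Apply Lemma 5 to a critical point $u$, with $S=b/4$. Since $b\ge2$ and $\Delta\lambda=b^3/8$, it yields $Q+W\le E^*$ and $\|u-c\|^2\le2\|r\|^2+bW$. A good edge has $|t_e|\le1+2S\le b$, so (11) applies to it. Using (10) for the other edges,

$$\sum_ef(t_e/a)\le33bQ+\lambda m+2bW .$$

Adding the data term gives

$$\|u-c\|^2+\sum_ef(t_e/a)\le(33b+2)E^*\le34bE^*. \tag{12}$$

For $a=1$ this is the stated bound. If $n=1$, the only remaining descent is on $E$ itself, and it cannot raise $E$.

(b) Put $g_a=f*H_a-(f*H_a)(0)$. Let $V(a)$ be the value of $E_{g_a}$ at the signal found on level $a$. By (6) we have $g_a\le f$, so $V(b/2)\le E^*$. For consecutive levels $a>a'\ge a/2$, (6) also gives

$$g_{a'}(t)\le g_a(t)+\frac2b\int_{a'}^af(t/\sigma)\frac{d\sigma}\sigma\le g_a(t)+\frac8b\log\Big(\frac a{a'}\Big)f(t/a).$$

By (12), $V(a')\le V(a)+272\log(a/a')E^*$. Summing over the first loop,

$$V(1)\le\big(1+91\log(\Delta\lambda)\big)E^* .$$

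Put $\eta=1/(33b)$. Then $g_1\ge\eta f$. This follows from (11) for $|t|\le1$, and from monotonicity for $|t|>1$. In the second loop, divide the energy with smoothness function $(1-\omega)g_1+\omega f$ by $(1-\omega)\eta+\omega$. The quotient is

$$\sum_ef(t_e)+\frac{\|u-c\|^2+(1-\omega)\sum_e(g_1-\eta f)(t_e)}{(1-\omega)\eta+\omega}.$$

It does not increase when $\omega$ is raised, nor during a descent. It starts at $V(1)/\eta$ and ends at $E(u)$. **End of proof**

**Proof of Theorem 2(b)** Here $C$ denotes constants depending only on $\Delta$ and $\delta$. Put $\gamma_\sigma=f_\sigma-f_\sigma(0)$, $\varphi_\sigma=f'_\sigma/2$ and $V_k=E_{\gamma_{\sigma_k}}(u^k)$. Since $\gamma_\sigma\le\lambda$ and $\gamma_\sigma''\le2\lambda$, we have $\gamma_\sigma\le f$. So $V_k\le E^*$ on every convex level.

Let $\sigma\ge1$. Then

$$t\varphi_\sigma(t)\le\tfrac23\lambda\sup_y\,(|y|+1)|G_\sigma'(y)|\le\lambda/\sigma .$$

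Use Lemma 5 and (10) with $F=\lambda/(6\sigma^2)$ and $S^2=\lambda/\sigma$. At a critical point they give

$$\sum_et_e\varphi_\sigma(t_e)\le Q+\lambda m+\Delta W\le C\big(1+\sqrt\lambda\,\sigma^{-5/2}\big)E^*. \tag{13}$$

Next we show that, for $1\le\sigma'\le\sigma\le\delta\sigma'$,

$$\sigma'\gamma_{\sigma'}(t)-\sigma\gamma_\sigma(t)\le C(\sigma-\sigma')\,t\varphi_\sigma(t). \tag{14}$$

We may assume $t\ge0$, and we use the formula

$$\sigma\gamma_\sigma(t)=\frac\lambda{\sqrt{2\pi}}\int h(x)\big(e^{-x^2/2\sigma^2}-e^{-(t-x)^2/2\sigma^2}\big)\,dx .$$

Suppose $t\ge1$. The first exponential decreases when $\sigma$ is lowered. To the second we apply $e^{-y}-e^{-\varrho y}\le(\varrho-1)ye^{-y}$, with $\varrho=(\sigma/\sigma')^2$ and $y=(t-x)^2/2\sigma^2\le t(t-x)/\sigma^2$. This bounds the left side of (14) by $(\varrho-1)\sigma tf_\sigma'(t)$, as required.

Suppose $t\le1$. The function $\partial_\sigma(\sigma\gamma_\sigma)$ is even in $t$, vanishes at $t=0$, and has second derivative $O(\lambda/\sigma^3)$. So the left side of (14) is at most $C(\sigma-\sigma')\lambda t^2/\sigma^3$, and (5) gives (14).

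As long as $\sigma_{k+1}\ge1$, (13) and (14) yield

$$\sigma_{k+1}V_{k+1}\le\sigma_kV_k+C(\sigma_k-\sigma_{k+1})\big(1+\sqrt\lambda\,\sigma_k^{-5/2}\big)E^* .$$

We sum this from the last level with $\sigma_k\ge(\Delta\lambda)^{1/3}$, or from level $0$ if there is none. That level is convex, and its scale is at most $\delta(\Delta\lambda)^{1/3}$. Since $\int_1^\infty\sigma^{-5/2}d\sigma$ is finite, we reach a level with $\sigma_k\le\delta$ and $V_k\le C\sqrt\lambda\,E^*$.

Finally let $0<\sigma\le\delta$. By (7) and monotonicity in $|t|$, we have $\gamma_\sigma\ge f/C$. We also have $|\partial_\sigma\gamma_\sigma|\le Cf$. For $|t|\ge\frac12$ this holds because $f$ is $2\lambda$-Lipschitz. For $|t|\le\frac12$ it follows from $|\partial_\sigma f_\sigma''|=\sigma|f_\sigma''''|\le C\lambda$, which is valid there because the distribution $f''''$ is supported at $\pm1$.

Hence $\gamma_{\sigma'}\le e^{C(\sigma-\sigma')}\gamma_\sigma$ for $0\le\sigma'\le\sigma\le\delta$. The remaining levels, and the passage to $\gamma_0=f$, therefore multiply the energy by at most $e^{C\delta}$. **End of proof**
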